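# Semidefinite Approximation with Kronecker Products: Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a symmetric positive definite matrix of order $n_1n_2$ that is close in the Frobenius norm to a sum of $r$ Kronecker products. We ask how many terms are needed, in the worst case over all $n_1$ and $n_2$, if the sum must be positive semidefinite and an additional error $\epsilon\|A\|_F$ is allowed. For $r\le2$, no extra terms are needed once $A$ is close enough. For each fixed $r\ge3$, the number is exponential in a power of $1/\epsilon$, however close $A$ may be. The powers in our upper and lower bounds differ. If the condition number is at most $\kappa$, then in the limit of vanishing distance the number is polynomial in $1/\epsilon$. For $r\ge4$ and $\kappa\ge34$ the degree lies between $\log(r-2)/\log(1/\rho)$ and $\log r/\log(1/\rho)$, where $\rho$ is the conjugate gradient convergence factor.

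## 1 Introduction

Suppose $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $n=n_1n_2$. The *Kronecker rank* $\operatorname{kr}(X)$ is the least number of terms $B\otimes C$, with $B\in\mathbb R^{n_1\times n_1}$ and $C\in\mathbb R^{n_2\times n_2}$, that add up to $X$. This paper compares the two errors

$$e_r(A)=\min_{\operatorname{kr}(X)\le r}\|A-X\|_F,\qquad e_N^+(A)=\min_{\operatorname{kr}(Z)\le N,\ Z\succeq0}\|A-Z\|_F,$$

where $Z\succeq0$ means that $Z$ is symmetric positive semidefinite.

Van Loan and Pitsianis (1993) showed that definiteness is free when there is one term: $e_1^+(A)=e_1(A)$. Longer sums are now used as preconditioners and as covariance estimates, and for these the property fails. If $n_1=n_2=3$, then the best two-term approximation of $\operatorname{diag}(2,1,0,1,2,1,0,1,2)$ has the eigenvalue $-(2-\sqrt2)/4$, and a negative eigenvalue persists for nearby positive definite matrices. Still, one would expect that if $e_r(A)$ is tiny, then a few extra terms can repair the damage.

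To test this expectation, define

$$\omega(r,N,\kappa)=\lim_{\eta\downarrow0}\ \sup\left\{\frac{e_N^+(A)}{\|A\|_F}\ :\ e_r(A)\le\eta\|A\|_F,\ \ \operatorname{cond}_2(A)\le\kappa\right\}.$$

The supremum is over all $n_1$, $n_2$, and all symmetric positive definite $A$. We allow $\kappa=\infty$. Thus, $\omega$ is the error that is due to the semidefiniteness constraint alone.

We show that $\omega(2,2,\infty)=0$. With three or more terms, no fixed $N$ makes $\omega$ vanish, and the decay is only logarithmic:

$$\frac{c}{(\log N)^{a}}\ \le\ \omega(r,N,\infty)\ \le\ \frac{C}{(\log N)^{2}},\qquad a=\begin{cases}15/2,&r=3,\\ 7/2,&r\ge4.\end{cases}\tag{1}$$

Here $N\ge2$ and the positive constants depend only on $r$. For example, a positive definite matrix can be as close as we please to a sum of four Kronecker products while every semidefinite approximation with relative error $\epsilon$ has at least $\exp(c\,\epsilon^{-2/7})$ terms.

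A bound on the condition number turns the logarithm into a power. For $1<\kappa<\infty$ set

$$\rho=e^{-\theta_0}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

If $r\ge4$ and $\rho>(r-2)^{-1/2}$, then with constants that depend on $r$ and $\kappa$,

$$\frac{c}{(\log N)^{7/2}}\,N^{-\theta_0/\log(r-2)}\ \le\ \omega(r,N,\kappa)\ \le\ C\,N^{-\theta_0/\log r}.\tag{2}$$

The assumption on $\rho$ holds for all $r\ge4$ if $\kappa\ge34$, and for any $\kappa>1$ if $r$ is large. The ratio of the two exponents tends to one as $r$ grows. For large $r$ and $\kappa$, accuracy $\epsilon$ costs $\epsilon^{-b}$ terms with $b\sim\frac12\sqrt\kappa\log r$.

We also prove an upper bound that does not assume that $e_r(A)$ is small. For $r\ge2$, $0<\epsilon\le1/2$, and every symmetric positive definite $A$,

$$e_N^+(A)\le e_r(A)+\epsilon\|A\|_F\qquad\text{if }N\ge\exp(C_r\epsilon^{-12}).\tag{3}$$

The plan is as follows. Some tools are collected in §2. In §3 we treat two cases where repair is cheap: two-term sums and non-negative matrices. The upper bounds are proved in §4 and the lower bounds in §5. What remains open is stated in §6.

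We end the introduction with some related work. Sums of Kronecker products are used for covariance estimation by Tsiligkaridis and Hero (2013) and Masak, Sarkar, and Panaretos (2020), and for preconditioning by Voet (2023). In quantum information the Kronecker rank is called the operator Schmidt rank. Cariello (2014) and De las Cuevas, Drescher, and Netzer (2019) show that a semidefinite matrix of Kronecker rank two can be written with semidefinite factors. De las Cuevas, Schuch, Pérez-García, and Cirac (2013) show that an exact representation that makes positivity explicit can be arbitrarily longer than the Kronecker rank.

The closest approximation results appear to be those of De las Cuevas, Klingler, and Netzer (2021), who show that many such separations disappear when an error is allowed. Their bounds for positive approximants assume separability or involve a gauge function of a square root of $A$. The bound (3) involves only $e_r(A)$. Our lower bounds apply to all semidefinite approximants, however they are represented. Unlike the exact separations, they cannot be obtained from diagonal matrices (§3.2).

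The examples in §5 are built from known ingredients. These are the norm of a regular tree (Kesten (1959)), the positive definite functions of Haagerup (1979), spherical functions (see Figà-Talamanca and Nebbia (1991)), and the graph covers of Arzhantseva, Guentner, and Špakula (2012). The use of finite quotients of a free group to distinguish tensor norms goes back to Wassermann (1976). The reduction to three terms is a perturbation gadget in the manner of Kempe, Kitaev, and Regev (2006).

## 2 The Kronecker Expansion

Write $\langle X,Y\rangle=\operatorname{tr}(X^HY)$. If $X$ is Hermitian, then $X=X_+-X_-$ is its splitting into positive and negative parts, and $|X|=X_++X_-$.

The rearrangement $\mathcal R$ of Van Loan and Pitsianis is a permutation of entries that sends $B\otimes C$ to $vec(B)vec(C)^T$. Hence $\operatorname{kr}(X)=\operatorname{rank}\mathcal R(X)$, and for a real matrix it does not matter whether complex factors are allowed. The SVD of $\mathcal R(A)$ gives

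$$A=\sum_j\sigma_j\,B_j\otimes C_j,\qquad\sigma_1\ge\sigma_2\ge\cdots,\tag{4}$$

where $\{B_j\}$ and $\{C_j\}$ are orthonormal. The sum $A_r$ of the first $r$ terms attains $e_r(A)$. By their Theorem 5.8 we may take $B_1$ and $C_1$ to be positive definite. By the proof of their Theorem 5.6 we may take $B_j$ and $C_j$ to be both symmetric or both skew-symmetric for each $j$. When proving upper bounds we assume that $e_r(A)>0$, since otherwise $A$ approximates itself.

Two elementary facts are used repeatedly.

- If several matrices together consist of $t\ge2$ Kronecker products, then a polynomial of degree $k$ in these matrices has Kronecker rank at most $1+t+\cdots+t^k\le2t^k$. The matrices need not commute.
- If a finite positive measure $\mu$ on a compact interval satisfies $\int xf(x)^2d\mu\ge0$ for all real polynomials $f$, then it is supported in $[0,\infty)$. This follows from the Weierstrass theorem.

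For the lower bounds we need the norms

$$\nu_N(Y)=\max\{\langle E,Y\rangle:\ \operatorname{kr}(E)\le N,\ \|E\|_F\le1\}.$$

Note that $\nu_N(Y)^2$ is the sum of the squares of the $N$ largest singular values of $\mathcal R(Y)$.

**Lemma 2.1** *If $\operatorname{kr}(X)\le r$ and $0\ne Y\succeq0$, then*

$$e_N^+(A)\ \ge\ \frac{-\langle X,Y\rangle}{\nu_{N+r}(Y)}-\|A-X\|_F.$$

**Proof.** If $Z\succeq0$ and $\operatorname{kr}(Z)\le N$, then $0\le\langle Z,Y\rangle\le\langle X,Y\rangle+\|Z-X\|_F\,\nu_{N+r}(Y)$. Now use the triangle inequality. $\square$

## 3 Two Benign Cases

### 3.1 Two Terms

A two-term truncation can be repaired without adding any terms.

**Theorem 3.1** *If $A$ is symmetric positive definite, then $e_2^+(A)\le17\,e_2(A)^{1/3}\|A\|_F^{2/3}$. In particular, $\omega(2,2,\infty)=0$.*

**Proof.** Assume that $\|A\|_F=1$ and set $e=e_2(A)\le1$. If $\sigma_2\le16e^{1/3}$, then $A_1\succeq0$ has error at most $\sigma_2+e\le17e^{1/3}$. So assume that $\sigma_2>16e^{1/3}$.

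Let $b_j=\sqrt{\sigma_j}B_j$ and $c_j=\sqrt{\sigma_j}C_j$. If $b_2$ and $c_2$ are skew-symmetric, replace them by $ib_2$ and $-ic_2$. Then $A_2=b_1\otimes c_1+b_2\otimes c_2$, and the four factors are Hermitian with Frobenius norm at most one.

For $a>0$ define $U=(ab_1-b_2)_-$ and $V=(c_1/a+c_2)_-$. Since $U=0$ for large $a$ and $V=0$ for small $a$, we can choose $a$ so that $\|U\|_F=\|V\|_F$. Call this common value $\delta$. With $x=\langle b_1,U\rangle\ge0$ and $y=\langle c_1,V\rangle\ge0$ we have

$$\langle A_2,U\otimes V\rangle=xy-(ax+\delta^2)(y/a+\delta^2)\le-\delta^4.$$

But $\langle A,U\otimes V\rangle\ge0$, and so $\delta^4\le e\delta^2$. Thus $\delta\le\sqrt e$.

The same argument applied to $-b_2$ and $-c_2$ gives $a'>0$ such that $U'=(a'b_1+b_2)_-$ and $V'=(c_1/a'-c_2)_-$ have Frobenius norm at most $\sqrt e$. In the skew-symmetric case we take $a'=a$, so that $U'=\bar U$ and $V'=\bar V$.

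Now $\pm b_2\preceq(a+a')b_1+U+U'$. Comparing diagonals in an eigenbasis of $b_2$ gives $4e^{1/6}<\|b_2\|_F\le a+a'+2\sqrt e$. Hence $a+a'\ge2e^{1/6}$, and likewise $1/a+1/a'\ge2e^{1/6}$. Define

$$\tilde b_1=b_1+\frac{U+U'}{a+a'},\qquad\tilde b_2=b_2+\frac{aU'-a'U}{a+a'},$$

$$\tilde c_1=c_1+\frac{V+V'}{1/a+1/a'},\qquad\tilde c_2=c_2+\frac{aV-a'V'}{a+a'}.$$

Each factor has moved by at most $e^{1/3}$. The matrix $Z=\tilde b_1\otimes\tilde c_1+\tilde b_2\otimes\tilde c_2$ is real, and $\|A-Z\|_F\le e+6e^{1/3}$. Finally,

$$(a+a')Z=a'(a\tilde b_1-\tilde b_2)\otimes(\tilde c_1/a'-\tilde c_2)+a(a'\tilde b_1+\tilde b_2)\otimes(\tilde c_1/a+\tilde c_2).$$

Each of the four factors on the right is the positive part of the same expression without tildes. Thus $Z\succeq0$. $\square$

### 3.2 Non-Negativity

Entrywise non-negativity is also inherited by the nearest Kronecker product. It can be restored with one extra term for every $r$.

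**Theorem 3.2** *Given $r$ and $\delta>0$, there is an $\eta>0$, independent of $n_1$ and $n_2$, with the following property. If $A$ is entrywise non-negative, $\|A\|_F=1$, and $e_r(A)<\eta$, then some non-negative $Z$ with $\operatorname{kr}(Z)\le r+1$ satisfies $\|A-Z\|_F\le e_r(A)+5\sqrt r\,\delta$.*

**Proof.** The entries of $\mathcal R(A_r)$ are $u_i^Tv_j$, where $u_i,v_j\in\mathbb R^r$ and $\sum\|u_i\|^2=\sum\|v_j\|^2\le\sqrt r$. Partition the unit sphere into $m$ cells of diameter at most $\delta$ and set $\eta=\delta^3/m$. Group the nonzero $u_i$ by the cell that contains their direction, and replace by zero each group with $\sum\|u_i\|^2<\delta^2/m$. Do the same for the $v_j$. This changes the matrix by at most $2r^{1/4}\delta$.

Suppose that $u_i^Tv_j<-3\delta\|u_i\|\|v_j\|$ for a surviving pair. Then $u^Tv\le-\delta\|u\|\|v\|$ for all $u$ and $v$ in the two groups. Since $A$ is non-negative, this forces $e_r(A)\ge\delta^3/m$, a contradiction. Hence we obtain a non-negative matrix by adding the rank-1 matrix with entries $3\delta\|u_i\|\|v_j\|$, whose norm is at most $3\sqrt r\,\delta$. $\square$

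If $A$ is diagonal, then we may replace $Z$ by its diagonal, which is semidefinite and has no larger Kronecker rank. Diagonal matrices therefore contribute nothing to $\omega(r,N,\kappa)$ when $N>r$.

## 4 The Polynomial Framework

All the upper bounds come from positive polynomial expressions in matrices of small Kronecker rank. Throughout this section $r\ge2$, and $T_k$ is the Chebyshev polynomial of degree $k$.

### 4.1 Bounded Condition Number

**Theorem 4.1** *If $1<\kappa<\infty$ and $k$ is odd, then $\omega(r,2r^{k+1},\kappa)\le2\rho^k$.*

**Proof.** Let

$$\tau(x)=T_k\!\left(\frac{\kappa+1-2x}{\kappa-1}\right)\Big/\,T_k\!\left(\frac{\kappa+1}{\kappa-1}\right),\qquad p(x)=x(1-\tau(x)).$$

Then $|\tau|\le\min\{1,2\rho^k\}$ on $[1,\kappa]$. Moreover, $\tau$ decreases on $(-\infty,1]$, $\tau(0)=1$, and $\tau<0$ on $(\kappa,\infty)$. It follows that $p\ge0$ on the whole real line.

Consider any sequence of matrices $A$ with spectrum in $[1,\kappa]$ and $e_r(A)/\|A\|_F\to0$. Note that $\sqrt n\le\|A\|_F\le\kappa\sqrt n$. Pass to a subsequence along which $\sigma_j/\sqrt n$ converges for $j=1{:}r$. Let $X$ be the sum of those terms of $A_r$ for which the limit is positive. Then $\|A-X\|_F=o(\sqrt n)$.

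For unit vectors $x$ and $y$ we have $\sigma_jx^TB_jy=\langle A,xy^T\otimes C_j\rangle\le\kappa\sqrt{n_2}$, because $xy^T\otimes C_j$ has nuclear norm at most $\sqrt{n_2}$. There is a similar bound for $C_j$, and so $\|\sigma_jB_j\otimes C_j\|_2\le\kappa^2\sqrt n/\sigma_j$. Thus $\|X\|_2$ stays bounded. The identity $A^l-X^l=\sum_iA^i(A-X)X^{l-1-i}$ now gives $\|p(A)-p(X)\|_F=o(\sqrt n)$. Hence

$$\|A-p(X)\|_F\le\|A\tau(A)\|_F+o(\sqrt n)\le(2\rho^k+o(1))\|A\|_F.$$

The matrix $p(X)$ is semidefinite and has Kronecker rank at most $2r^{k+1}$. $\square$

Taking the largest odd $k$ with $2r^{k+1}\le N$, and using $\omega\le1$ for small $N$, we obtain the upper bound in (2).

### 4.2 Unbounded Condition Number

In general the eigenvalues of $A$ live on many scales, and we must first divide by a suitable Kronecker product. Assume that $\|A\|_F=1$ and define

$$S_1=\Big(\sum_{j=1}^rB_j^TB_j\Big)^{1/2},\quad S_2=\Big(\sum_{j=1}^rC_j^TC_j\Big)^{1/2},\quad W=\sqrt r\,S_1\otimes S_2,\quad K=W^{-1/2}A_rW^{-1/2}.$$

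The matrix $W$ is positive definite because $B_1$ and $C_1$ are. Since $B_j^T=\pm B_j$, we have $\|S_1^{-1}B_j\|_2=\|B_jS_1^{-1}\|_2\le1$, and similarly for $C_j$. Also, $\sigma_1+\cdots+\sigma_r\le\sqrt r$, and the symmetric matrix $K$ is similar to $W^{-1}A_r$. Therefore

$$\|K\|_2\le\|W^{-1}A_r\|_2\le1,\qquad\|W\|_F=r^{3/2},\qquad\operatorname{kr}(K)\le r.\tag{5}$$

**Theorem 4.2** *For all $k\ge1$ we have $\omega(r,2r^k,\infty)\le r^{3/2}/k^2$.*

**Proof.** Let $g(x)=(1-T_k(1-2x))/(2k^2)$. Then $0\le g\le k^{-2}$ on $[0,1]$. We have $T_k(t)\ge1+k^2(t-1)$ for $t\ge-1$, by Markov's inequality on $[-1,1]$ and by convexity beyond. Thus $g(x)\le x$ on $[-1,1]$, and

$$Z=W^{1/2}(K-g(K))W^{1/2}$$

is semidefinite with $\operatorname{kr}(Z)\le2r^k$. Define a measure $\mu$ of mass $r^3$ on $[-1,1]$ by $\int f\,d\mu=\operatorname{tr}(W^2f(K))$. Then

$$\|A_r-Z\|_F^2=\operatorname{tr}\big((Wg(K))^2\big)\le\|Wg(K)\|_F^2=\int g^2d\mu.\tag{6}$$

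For a real polynomial $f$, let $Q=f(W^{-1}A_r)=W^{-1/2}f(K)W^{1/2}$. By (5), $\|Q\|_2$ is bounded in terms of $f$ alone. Since $\langle A,QWQ^T\rangle\ge0$,

$$\int xf(x)^2d\mu=\langle A_r,QWQ^T\rangle\ge-r^{3/2}\|Q\|_2^2\,e_r(A).$$

Along any sequence with $e_r(A)\to0$, every weak limit of $\mu$ is therefore supported in $[0,1]$. The upper limit of (6) is at most $r^3/k^4$. $\square$

This gives the upper bound in (1).

### 4.3 Arbitrary Truncation Error

**Theorem 4.3** *There is a constant $C_r$ such that (3) holds for all symmetric positive definite $A$ and all $0<\epsilon\le1/2$.*

**Proof.** Assume that $\|A\|_F=1$. Implied constants depend only on $r$, and it is enough to achieve the error $e_r(A)+O(\epsilon)$. If $X$ is symmetric, then $\langle A,|X|\rangle\ge\langle A,X\rangle$, and so $\|A-|X|\,\|_F\le\|A-X\|_F$. We construct a symmetric $X$ within $O(\epsilon)$ of $A_r$, and then a semidefinite $Z$ within $O(\epsilon)$ of $|X|$. Set

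$$L=\epsilon^{-2},\qquad\delta=\epsilon^3,\qquad\zeta=e^{-3L}.$$

*Step 1: separating the scales.* After an orthogonal change of basis in each factor we may assume that $S_1=\operatorname{diag}(s_i)$ and that $S_2$ is diagonal. Let $w_{il}=\sum_{j\le r}(B_j)_{il}^2$. Then $w_{il}=w_{li}$ and $\sum_lw_{il}=s_i^2$. Since $\|B_jS_1^{-1}\|_2\le1$, we also have $\sum_lw_{il}/s_l^2\le r$. By symmetry and Jensen's inequality,

$$\sum_{i,l}w_{il}\left|\log\frac{s_i}{s_l}\right|\le\sum_{i,l}w_{il}\log\left(1+\frac{s_i^2}{s_l^2}\right)\le\sum_is_i^2\log(1+r)=r\log(1+r).$$

Cut the real line into intervals of length $L$ with a uniformly random offset. Group the indices $i$ by the interval that contains $\log s_i$, and let $B_j'$ be the corresponding block diagonal part of $B_j$. Position $(i,l)$ is discarded with probability at most $|\log(s_i/s_l)|/L$. For some offset we thus have $\sum_j\|B_j-B_j'\|_F^2\le r\log(1+r)/L$. Define $C_j'$ in the same way and set $X=\sum_{j\le r}\sigma_jB_j'\otimes C_j'$. Then $\|A_r-X\|_F=O(\epsilon)$.

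The matrix $K'=W^{-1/2}XW^{-1/2}$ is a block diagonal part of $K$, so $\|K'\|_2\le1$. In $S_1$ and $S_2$, round the logarithm of each diagonal entry up to the end of its interval. This turns $W$ into a Kronecker product $\Delta$ that commutes with $W$ and $K'$. Define

$$\hat W=\Delta^{-1}W,\qquad\hat X=\hat W^{1/2}K'\hat W^{1/2},\qquad\Omega=\log\hat W.$$

Then $|X|=\Delta|\hat X|$ and $\|\hat X\|_2\le1$. The matrix $\Omega$ has the form $\Omega_1\otimes I+I\otimes\Omega_2$ and its spectrum is in $[-2L,0]$. All matrices below commute with $\Delta$. Since $\|\Delta\|_F\le e^{2L}r^{3/2}$,

$$\|E\|_2=O(\zeta)\quad\Rightarrow\quad\|\Delta E\|_F=O(\epsilon).\tag{7}$$

*Step 2: regularizing.* We have

$$|X|=\frac2\pi\,\Delta\int_0^\infty F(t)F(t)^Hdt,\qquad F(t)=I+it(\hat X-itI)^{-1}.$$

By (7), restricting the integral to $[\zeta,1/\zeta]$ introduces an error $O(\epsilon)$. Next, replace $F$ by

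$$F_\delta(t)=I+it(\hat X-i\delta\hat W-itI)^{-1}.$$

Both inverses have 2-norm at most $1/t$. The resolvent identity gives $\|\Delta(F_\delta-F)\|_F\le\delta\|W\|_F/t$. Since $\|F\|_2\le1$ and $\|F_\delta\|_2\le2$, the additional error is at most $3\delta\|W\|_F\log(\zeta^{-2})=O(\epsilon)$.

*Step 3: passing to polynomials.* Let $u=(I+te^{-\Omega})^{-1/2}$ and $v=(I+e^{\Omega}/t)^{-1/2}$, so that $u^2+v^2=I$. Then

$$F_\delta(t)=I+ivM^{-1}v,\qquad M=uK'u-i(\delta u^2+v^2).$$

We have $\|M\|_2\le2$, and the imaginary part of $M$ shows that $\|M^{-1}\|_2\le1/\delta$. Hence the series

$$M^{-1}=\frac14\sum_{j\ge0}\Big(I-\frac14M^HM\Big)^jM^H$$

has error at most $\zeta^2$ after $h=O(L/\delta^2)$ terms. If $u$ and $v$ are perturbed by at most $\zeta^2/h^2$ in the 2-norm, then the truncated expression for $F_\delta$ changes by $O(\zeta^2)$.

The scalar functions of $\Omega$ that define $u$ and $v$ are analytic and bounded by one in the strip $|\operatorname{Im}x|<\pi/2$. By Bernstein's estimate (Trefethen (2013, Theorem 8.2)), their Chebyshev series on $[-2L,0]$, truncated at degree $l$, have error at most $2L(1+1/L)^{-l}$. Thus $l=O(L^2)$ suffices for all $t$.

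We obtain polynomials $\tilde F(t)$ in $K'$ and $\Omega$, with coefficients continuous in $t$, such that $\|\tilde F(t)-F_\delta(t)\|_2=O(\zeta^2)$. Their degree is $O(hL^2)=O(\epsilon^{-12})$. Let $Z$ be the entrywise real part of

$$\frac2\pi\,\Delta\int_\zeta^{1/\zeta}\tilde F(t)\tilde F(t)^Hdt.$$

Then $Z\succeq0$, and $\|Z-|X|\,\|_F=O(\epsilon)$ by Step 2 and (7). Since $\Delta^{-1}Z$ is a polynomial of degree $O(\epsilon^{-12})$ in $K'$ and $\Omega$, we have $\operatorname{kr}(Z)\le2(r+2)^{O(\epsilon^{-12})}$. $\square$

## 5 Lower Bounds

We now construct matrices $X$ of small Kronecker rank whose negative part is negligible in the Frobenius norm. Their negativity is nevertheless detected by a matrix $Y\succeq0$ for which $\nu_N(Y)$ grows slowly with $N$.

### 5.1 Test Matrices

Fix $q\ge2$ and let $d=q+1$. Let $\Gamma$ be the group with generators $s_1,\ldots,s_d$ and relations $s_j^2=1$. Write $|g|$ for word length, in $\Gamma$ or in a quotient. The Cayley graph of $\Gamma$ is the $d$-regular tree, and its adjacency operator $H_\Gamma$ has norm $2\sqrt q$ on $\ell^2(\Gamma)$. As a free product of finite groups, $\Gamma$ is residually finite.

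When $d=3$, let $\chi$ be the homomorphism onto the Klein four-group that sends $s_1,s_2,s_3$ to its three elements of order two. A real function $\psi$ on a finite group is *positive definite* if the matrix $(\psi(g^{-1}h))$ is semidefinite.

The first lemma adapts the construction of Arzhantseva, Guentner, and Špakula (2012).

**Lemma 5.1** *For each $m\ge1$ there is a finite quotient $G$ of $\Gamma$ with these properties.*

*(a) No nontrivial element of $\Gamma$ of length at most $2m+1$ is trivial in $G$. If $d=3$, then $\chi$ factors through $G$.*

*(b) For each $0<c<1$ there is a positive definite $\psi$ on $G$ with $\psi(g)=c^{|g|}$ if $|g|\le m$, and $0<\psi(g)\le c^m$ otherwise.*

**Proof.** By residual finiteness there is a finite quotient $G_0$ that satisfies (a). A word for $\gamma\in\Gamma$ defines a walk in the Cayley graph of $G_0$ from $1$ to the image $\bar\gamma$. Let $E(\gamma)$ be the set of edges that are used an odd number of times. It does not depend on the word, and

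$$E(\gamma\gamma')=E(\gamma)\,\triangle\,\bar\gamma E(\gamma').$$

Thus $\gamma\mapsto(E(\gamma),\bar\gamma)$ is a homomorphism into a finite semidirect product. Its image $G$ maps onto $G_0$ and so it satisfies (a).

Let $\psi(g)=c^{|E(g)|}$. Then $\psi(g^{-1}h)=c^{|E(g)\triangle E(h)|}$. This is the $(E(g),E(h))$ entry of a Kronecker power of $\begin{bmatrix}1&c\\c&1\end{bmatrix}$, so $\psi$ is positive definite.

If $|g|\le m$, then a shortest word for $g$ defines a simple path, and $|E(g)|=|g|$. Conversely, suppose that $|E(g)|\le m$. Then $E(g)$ has no cycle, and its vertices of odd degree are $1$ and $\bar g$ (there are none if $\bar g=1$). It is therefore a simple path from $1$ to $\bar g$, possibly empty. The word along this path represents $g$, and so $|g|\le m$. This proves (b). $\square$

From now on $n_1=n_2=|G|$, and all limits are taken as $m\to\infty$ with the other parameters fixed. Let $P_g$ be the permutation matrix of left multiplication by $g$, and define

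$$\mathcal P(f)=\sum_{g\in G}f(g)\,P_g\otimes P_g,\qquad H=\sum_{j=1}^dP_{s_j}\otimes P_{s_j}.$$

The matrices $P_g/\sqrt{n_1}$ are orthonormal. Hence the nonzero singular values of $\mathcal R(\mathcal P(f))$ are the nonzero numbers $n_1|f(g)|$. Every diagonal entry of $\mathcal P(f)$ equals $f(1)$. If $f$ is positive definite, then

$$n_1\mathcal P(f)=\sum_{g,h}f(g^{-1}h)(P_g\otimes P_g)^T(P_h\otimes P_h)\succeq0.$$

**Lemma 5.2** *Suppose $0<\theta<\frac12\log q$, $z=2\sqrt q\cosh\theta$, and $k\ge1$. There are matrices $Y=\mathcal P(\varphi)/n\succeq0$ such that $\operatorname{tr}Y\to1$, $\langle H,Y\rangle\to z$, and for large $m$,*

$$\nu_{q^k}(Y)\le\frac{2(k+1)^{3/2}e^{k\theta}}{\sqrt n}.$$

**Proof.** We first work on the tree. Let $c=e^\theta/\sqrt q<1$ and $c'=e^{-\theta}/\sqrt q$, so that $z=qc+1/c=qc'+1/c'$. The function $\psi_c(g)=c^{|g|}$ satisfies

$$(z-H_\Gamma)\psi_c=(1/c-c)\,\delta_1,$$

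where $\delta_1$ is the indicator of the identity. The same holds for $c'$. Set $\beta=(1/c-c)/(1/c'-c')\in(0,1)$ and $\Phi=(\psi_c-\beta\psi_{c'})/(1-\beta)$. Then $H_\Gamma\Phi=z\Phi$. Since $\psi_{c'}\in\ell^2(\Gamma)$ and $z>2\sqrt q$,

$$\frac{(H_\Gamma/z)^{2j}\psi_c}{1-\beta}=\Phi+\frac{\beta}{1-\beta}(H_\Gamma/z)^{2j}\psi_{c'}\ \longrightarrow\ \Phi\quad\text{uniformly as }j\to\infty.\tag{8}$$

Let $\Phi_l$ be the value of $\Phi$ on words of length $l$. Then $\Phi_0=1$, $\Phi_1=z/d$, and $\Phi_{l-1}+q\Phi_{l+1}=z\Phi_l$. Solving the recurrence and using $\tanh l\theta\le l\tanh\theta$ gives

$$0<\Phi_l=q^{-l/2}\Big(\cosh l\theta+\frac{q-1}{q+1}\coth\theta\,\sinh l\theta\Big)\le(l+1)c^l.$$

The sequence decreases, because $z<d$ and $q(\Phi_{l+1}-\Phi_l)=(\Phi_l-\Phi_{l-1})-(d-z)\Phi_l$. The ball of radius $k$ has more than $q^k$ elements, and the sphere of radius $l$ has at most $\frac32q^l$. The sum of the $q^k$ largest values of $\Phi^2$ is therefore at most

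$$\frac32\sum_{l=0}^k(l+1)^2e^{2l\theta}\le\frac32(k+1)^3e^{2k\theta}.\tag{9}$$

Now take $\psi$ from Lemma 5.1 and define $\varphi$ on $G$ by

$$\mathcal P(\varphi)=\frac1{1-\beta}(H/z)^j\,\mathcal P(\psi)\,(H/z)^j\succeq0.$$

For a function $f$ on $\Gamma$ that depends only on length, $\sum_if(s_ig)=\sum_if(gs_i)$. Thus $\varphi$ agrees with the left side of (8) when $|g|\le m-2j$. Elsewhere $|\varphi(g)|\le(d/z)^{2j}c^{m-4j}/(1-\beta)$. If $j$ tends to infinity slowly enough with $m$, then

$$\max_{g\in G}|\varphi(g)-\Phi_{|g|}|\to0.$$

It follows that $\operatorname{tr}Y=\varphi(1)\to1$ and $\langle H,Y\rangle=\sum_i\varphi(s_i)\to z$. The last assertion follows from (9), since $n\,\nu_{q^k}(Y)^2$ is the sum of the $q^k$ largest values of $\varphi^2$. $\square$

### 5.2 Four or More Terms

When $\kappa=\infty$ we set $\rho=1$ and $\theta_0=0$.

**Theorem 5.3** *Suppose $r\ge4$, $1<\kappa\le\infty$, and $\rho>(r-2)^{-1/2}$. There is a constant $c>0$, depending on $r$ and $\kappa$, such that for all $N\ge2$,*

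$$\omega(r,N,\kappa)\ge\frac{c}{(\log N)^{7/2}}\,N^{-\theta_0/\log(r-2)}.$$

**Proof.** Let $q=r-2$, $z_0=2\sqrt q\cosh\theta_0$, and

$$X=z_0\,I\otimes I-\sum_{j=1}^{r-1}P_{s_j}\otimes P_{s_j}=z_0I-H.$$

Then $\operatorname{kr}(X)\le r$ and $\|X\|_F^2=(z_0^2+d)n$. By Lemma 5.1(a), for large $m$ the moment $\operatorname{tr}(H^l)/n$ is the number of closed walks of length $l$ at a vertex of the tree. Since $\|H\|_2\le d$, the eigenvalue distribution of $H$ converges weakly to a measure on $[-2\sqrt q,2\sqrt q]$.

Obtain $A$ from $X$ by moving each eigenvalue to the nearest point of

$$[\,z_0-2\sqrt q+1/m,\ z_0+2\sqrt q\,].$$

Then $A$ is positive definite and $e_r(A)\le\|A-X\|_F=o(\sqrt n)$. If $\kappa$ is finite, then $\operatorname{cond}_2(A)\le\coth^2(\theta_0/2)=\kappa$.

By hypothesis $h=\frac12(\frac12\log q-\theta_0)$ is positive. Apply Lemma 5.2 with $k=\lceil\log_q(N+r)\rceil$ and $\theta=\theta_0+h/k$. Then

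$$-\langle X,Y\rangle\to2\sqrt q\,(\cosh\theta-\cosh\theta_0)\ge\sqrt q\,h^2/k^2.$$

Lemma 2.1 gives

$$\omega(r,N,\kappa)\ge\liminf_{m\to\infty}\frac{e_N^+(A)}{\|A\|_F}\ge\frac{\sqrt q\,h^2e^{-h}}{2\sqrt{z_0^2+d}}\cdot\frac{e^{-k\theta_0}}{k^2(k+1)^{3/2}}.$$

Substituting the value of $k$ completes the proof. $\square$

### 5.3 Three Terms

With only two generators the tree is a line and the argument breaks down. Instead, we make the four-term example appear as a second order effect in a three-term matrix.

**Theorem 5.4** *There is a constant $c>0$ such that $\omega(3,N,\infty)\ge c(\log N)^{-15/2}$ for all $N\ge2$.*

**Proof.** Take $d=3$. Label the elements of the Klein group $0,1,2,3$, and let $\alpha(g)$ be the label of $\chi(g)$. Let $\Lambda=\operatorname{diag}(\alpha(g))$. Let $F$ be the symmetric matrix whose nonzero entries are $F_{s_jg,\,g}=|\alpha(s_jg)-\alpha(g)|$. Its row sums are at most 6. Define

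$$D=\Lambda\otimes I-I\otimes\Lambda,\qquad V=F\otimes I+I\otimes F,$$

and note that $\|V\|_2\le12$. For $0<t\le1/24$ let $\mu=(6+4\sqrt2)/(1-12t)$ and

$$\begin{aligned}X&=D^2-tV+t^2\mu I\\&=(\Lambda^2-tF+t^2\mu I)\otimes I+I\otimes(\Lambda^2-tF)-2\Lambda\otimes\Lambda.\end{aligned}$$

Thus $\operatorname{kr}(X)\le3$. We have $\|X\|_2\le10$, and the diagonal of $X$ has mean at least $5/2$. Hence $\sqrt n\le\|X\|_F\le10\sqrt n$.

Let $D^\dagger$ be the pseudoinverse of $D$ and let $\Pi$ be the orthogonal projection onto its null space. This space is spanned by the coordinate vectors $(g,h)$ with $\chi(g)=\chi(h)$. The matrix $V$ moves such a pair to $(s_jg,h)$ or $(g,s_jh)$, with weight $w_j=|\alpha(s_jg)-\alpha(g)|\ne0$. At both of these pairs $D^2$ equals $w_j^2$. A second move returns to the null space only if it uses the same generator. It then has weight $w_j$ and leads to $(g,h)$ or $(s_jg,s_jh)$. Consequently,

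$$\Pi V\Pi=0,\qquad\Pi V(D^\dagger)^2V\Pi=\Pi(6I+2H),\qquad\Pi H=H\Pi.\tag{10}$$

We first show that $X$ is nearly semidefinite. All these operators are also defined on $\ell^2(\Gamma\times\Gamma)$, and (10) holds there. In that setting $H$ is a direct sum of copies of $H_\Gamma$ and has norm $2\sqrt2$. Write $x=x_0+x_1$ with $x_0=\Pi x$. Then $\|Dx_1\|\ge\|x_1\|$ and $\|D^\dagger Vx_0\|^2\le(6+4\sqrt2)\|x_0\|^2$. By the choice of $\mu$,

$$\langle x,Xx\rangle\ge(1-12t)\|Dx_1\|^2-2t\|Dx_1\|\,\|D^\dagger Vx_0\|+t^2\mu\|x_0\|^2\ge0.$$

Return to the finite matrix $X$ and fix a real polynomial $f$. For large $m$, each diagonal entry of $Xf(X)^2$ equals a diagonal entry of its infinite counterpart, and so it is non-negative. Every weak limit of the eigenvalue distributions of $X$ is therefore supported in $[0,\infty)$. It follows that the positive definite matrix $A=X_++I/m$ satisfies $\|A-X\|_F=o(\sqrt n)$.

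Next, let $J=\Pi+t(D^\dagger)^2V\Pi$, so that $\|J\|_2\le3/2$. The diagonal matrices $\Pi$ and $(D^\dagger)^2$ depend only on the pair of labels, and so they have Kronecker rank at most 4. Hence $\operatorname{kr}(J)\le4+4\cdot2\cdot4=36$. Expanding with (10) gives

$$J^TXJ=t^2\mu\Pi-t^2\Pi(6I+2H)+O(t^3)=2t^2\,\Pi(2\sqrt2I-H)+O(t^3),$$

where the remainders are bounded in the 2-norm with absolute constants.

Apply Lemma 5.2 with $k=\lceil\log_2(36^2(N+3))\rceil$ and $\theta=1/(4k)$. Set $\gamma=z-2\sqrt2$, so that $\sqrt2\,\theta^2\le\gamma<1$. The matrix $(2\sqrt2I-H)Y$ has the form $\mathcal P(f)$, so its diagonal is constant. Its trace tends to $-\gamma$, and $\Pi$ selects one quarter of its diagonal entries. With $Y'=JYJ^T\succeq0$ we get

$$\langle X,Y'\rangle=-\tfrac12t^2\gamma+O(t^3)+o(1).$$

Choose $t=c_0\gamma$ with a small absolute constant $c_0$. Then $-\langle X,Y'\rangle\ge c_0^2\gamma^3/4$ for large $m$.

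If $\operatorname{kr}(E)\le N+3$, then $\operatorname{kr}(J^TEJ)\le2^k$ and $\|J^TEJ\|_F\le\frac94\|E\|_F$. Therefore

$$\nu_{N+3}(Y')\le\tfrac94\,\nu_{2^k}(Y)=O(k^{3/2}/\sqrt n).$$

By Lemma 2.1, the lower limit of $e_N^+(A)/\|A\|_F$ is at least a constant times $\gamma^3k^{-3/2}$. Since $\gamma\ge\sqrt2/(16k^2)$ and $k=O(\log N)$, the theorem follows. $\square$

## 6 Remaining Questions

Theorems 3.1, 4.2, and 5.4 show that the exponential cost begins exactly at three terms, but they do not determine the power of $\log N$ in (1). We have not tried to optimize the exponent 12 in (3). For finite $\kappa$ we have no lower bound when $r=3$ or $\rho\le(r-2)^{-1/2}$.

The matrices in §5 have very large order. They rule out any cheap repair whose guarantee is independent of dimension. It would be useful to know the smallest order at which the logarithmic decay appears.

## References

G. Arzhantseva, E. Guentner, and J. Špakula (2012). "Coarse Non-Amenability and Coarse Embeddings," *Geom. Funct. Anal. 22*, 22–36.

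D. Cariello (2014). "Separability for Weakly Irreducible Matrices," *Quantum Inf. Comput. 14*, 1308–1337.

G. De las Cuevas, T. Drescher, and T. Netzer (2019). "Separability for Mixed States with Operator Schmidt Rank Two," *Quantum 3*, 203.

G. De las Cuevas, A. Klingler, and T. Netzer (2021). "Approximate Tensor Decompositions: Disappearance of Many Separations," *J. Math. Phys. 62*, 093502.

G. De las Cuevas, N. Schuch, D. Pérez-García, and J.I. Cirac (2013). "Purifications of Multipartite States: Limitations and Constructive Methods," *New J. Phys. 15*, 123021.

A. Figà-Talamanca and C. Nebbia (1991). *Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees*, Cambridge University Press, Cambridge.

U. Haagerup (1979). "An Example of a Non Nuclear C\*-Algebra Which Has the Metric Approximation Property," *Invent. Math. 50*, 279–293.

J. Kempe, A. Kitaev, and O. Regev (2006). "The Complexity of the Local Hamiltonian Problem," *SIAM J. Comput. 35*, 1070–1097.

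H. Kesten (1959). "Symmetric Random Walks on Groups," *Trans. Amer. Math. Soc. 92*, 336–354.

T. Masak, S. Sarkar, and V.M. Panaretos (2020). "Separable Expansions for Covariance Estimation," arXiv:2007.12175.

L.N. Trefethen (2013). *Approximation Theory and Approximation Practice*, SIAM Publications, Philadelphia, PA.

T. Tsiligkaridis and A.O. Hero (2013). "Covariance Estimation in High Dimensions via Kronecker Product Expansions," *IEEE Trans. Signal Process. 61*, 5347–5360.

C. Van Loan and N. Pitsianis (1993). "Approximation with Kronecker Products," in *Linear Algebra for Large Scale and Real-Time Applications*, Kluwer, Dordrecht, 293–314.

Y. Voet (2023). "Preconditioning Techniques for Generalized Sylvester Matrix Equations," arXiv:2307.07884.

S. Wassermann (1976). "On Tensor Products of Certain Group C\*-Algebras," *J. Funct. Anal. 23*, 239–254.
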